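\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\hat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\lo}{\underline{\sigma}}
\newcommand{\hi}{\bar{\sigma}}

\begin{document}

\begin{center}
{\Large\bf On a necessary and sufficient Lyapunov condition for quasi sure exponential stability of linear equations with bounded time-varying coefficients driven by G-Brownian motion}
\end{center}
\begin{center}
Claude\\
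Autonomous unpublished manuscript
\end{center}

\medskip

\noindent{\bf Abstract:} Fei and Fei proved that a G-Lyapunov function with $V\ge|x|^p$ and $LV\le-\lambda V$ forces the solutions of a stochastic differential equation driven by G-Brownian motion to decay quasi surely at rate $\lambda/p$. We prove the converse for every linear equation $dX=A(t)X\,dt+\sum_iD_i(t)X\,dB^i$, in any dimension, whose coefficients are deterministic, bounded and continuous and whose G-Brownian motion $B$ is nondegenerate. Quasi sure exponential stability implies that a smooth function of this kind exists, and the supremum of the ratios $\lambda/p$ is the exact decay rate. We assume no uniformity in the initial time and no irreducibility, and the matrices $D_i$ may be singular. The main step is a bound for small moments of the solution in terms of its logarithmic moment. For nonlinear autonomous equations whose coefficients have bounded H\"older derivatives, a relaxed form of the criterion is shown to be necessary and sufficient. Examples illustrate the results and their limits.

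\section{Introduction}

A model of a noisy system may be uncertain in two ways: its outcome is random, and the law of the noise may itself be unknown. Peng's G-Brownian motion \cite{P} describes noise whose covariance is known only to lie in a given set. Denis, Hu and Peng \cite{DHP} represented the associated G-expectation $\E$ as a supremum over a family of probability measures, and a property holds quasi surely (q.s.) if it holds almost surely under each of them. Stochastic differential equations driven by G-Brownian motion (G-SDEs) were solved by Peng \cite{P} and Gao \cite{G}.

The stability of G-SDEs has mostly been studied through sufficient conditions. For scalar equations, Fei and Fei \cite[Theorem 3.3]{FF} showed that a function $V$ with
\begin{equation}\label{FF}
|x|^p\le V(x,t),\qquad LV(x,t)\le-\lambda V(x,t)
\end{equation}
gives $\limsup_{t\to\infty}t^{-1}\log|X_t|\le-\lambda/p$ q.s., where $L$ is the nonlinear generator. Li, Lin and Lin \cite{LLL} treated locally Lipschitz systems and obtained moment stability from functions comparable to $|x|^p$. Peng, Zhou, Lin and Mao \cite{PZLM} proved an invariance principle and deduced a multidimensional version of the criterion \eqref{FF}. These results do not tell us whether a stable equation has such a function, or how much of the true decay rate the method loses.

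For classical It\^o equations, converse results rest on the passage from pathwise stability to stability of small moments. Khasminskii \cite[Chapter 6]{Kh} made this passage for linear equations with constant coefficients, and for time-varying ones that are stable uniformly in the initial time. For autonomous systems, Kozin and Sugimoto \cite{KS} and Arnold \cite{A} identified the almost sure exponent with the derivative at zero of the moment exponent. For time-varying linear equations, Cong \cite{C} showed that the Lyapunov spectrum is nonrandom. Gorodetski and Kleptsyn \cite{GK} proved large deviation bounds for non-stationary products of independent matrices under irreducibility-type conditions. Without such conditions, the passage to small moments fails for products of independent bounded matrices (Example \ref{ex:discrete}). A G-SDE has a further difficulty: the volatility may react to the past, so the factors are not independent.

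We show that the criterion \eqref{FF} is nevertheless exact for
\[
dX_t=A(t)X_t\,dt+\sum_{i=1}^dD_i(t)X_t\,dB^i_t,\qquad X_t\in\R^n,
\]
whenever $A$ and $D_i$ are deterministic, bounded and continuous and $B$ is nondegenerate. As in \cite{FF}, the equation has no $d\langle B\rangle$ term. We first prove that
\[
\E|X_t|^p\le\exp\big(p\,\E\log|X_t|+C_*p^2(t+1)\big),\qquad0<p\le p_0,
\]
where $p_0$ and $C_*$ depend only on the dimensions and on the bounds for the coefficients and the volatility (Theorem \ref{th:moment}). From this we find the best quasi sure exponent $\lambda^*$ and show that a single probability measure attains it (Theorem \ref{th:exponent}). Our main result, Theorem \ref{th:main}, gives a smooth solution of \eqref{FF} whenever $p\le p_0$ and $\lambda/p<-\lambda^*-C_*p$. To our knowledge, the moment bound and this converse are new even for classical Brownian motion. For nonlinear equations, \eqref{FF} is not necessary. For autonomous coefficients with bounded H\"older derivatives, it becomes necessary once the power $r^p$ is replaced by a general unbounded increasing function (Theorem \ref{th:nonlinear}).

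The proof starts from an identity that expresses a long ordered product of matrices through its shorter ordered subproducts. This identity yields small ball estimates for the solution with constants that do not deteriorate when the equation degenerates. Several steps adapt known methods. The identity is proved by the leading term argument based on Higman's lemma \cite{H}, as used by Cohen \cite{Co} and by Hillar and Sullivant \cite{HS}. The step from a reverse H\"older inequality to negative moments follows the theory of continuous martingale weights \cite{Ka}. Smoothness of $V$ comes from Krylov's method of shaking the coefficients \cite{Kr2}.

Section 2 contains the setting and the lemmas. Section 3 contains the stability theorems and the examples, and Section 4 concludes.

\section{Preliminaries}

Let $B$ be the canonical process on $\Omega=C_0(\R_+;\R^d)$, let $(\F_t)$ be its filtration, and put $\vartheta_s\omega=\omega(s+\cdot)-\omega(s)$. Fix a nonempty compact convex set $\Gamma$ of symmetric $d\times d$ matrices such that
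\[
\lo^2I\le v\le\hi^2I\quad\text{for all }v\in\Gamma,\qquad0<\lo\le\hi<\infty .
\]
The condition $\lo>0$ is what we mean by nondegeneracy of $B$. Set $G(M)=\frac12\max_{v\in\Gamma}\operatorname{tr}(vM)$. Let $\PP$ be the set of laws under which $B$ is a martingale with $d\langle B\rangle_t=v_t\,dt$ and $v_t\in\Gamma$, and write
\[
\E\xi=\sup_{P\in\PP}E_P\xi,\qquad\hat C(\cdot)=\sup_{P\in\PP}P(\cdot).
\]
The set $\PP$ is convex and weakly compact. For $\xi$ in Peng's space $L^1_G$, the map $P\mapsto E_P\xi$ is continuous, $\E\xi$ is the G-expectation, and the supremum may be restricted to the laws of $\int v_t^{1/2}dW_t$, where $W$ is a standard Brownian motion and $v$ is adapted to $W$; see \cite{DHP,DNS}. We write $E^\sigma$ for the classical expectation under which $B=\sigma W$.

We study the G-SDE
\begin{equation}\label{sde}
dX_t=f(X_t,t)\,dt+\sum_{i=1}^dg_i(X_t,t)\,dB^i_t
\end{equation}
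in $\R^n$ under the following standing hypothesis.

\smallskip
\noindent{\bf(H)} The functions $f,g_i$ are deterministic and continuous, vanish at $x=0$, and are Lipschitz in $x$ with a constant $\kappa>0$ independent of $t$.
\smallskip

The solution starting from $x$ at time $s$ is $X^{s,x}$, and $X^x=X^{0,x}$. The linear case of (H) is
\begin{equation}\label{lin}
dX_t=A(t)X_t\,dt+\sum_{i=1}^dD_i(t)X_t\,dB^i_t,\qquad\|A(t)\|,\ \|D_i(t)\|\le\kappa,
\end{equation}
where $\|\cdot\|$ is the operator norm. In this case $X^{s,x}_t=\Phi(t,s)x$ with an invertible matrix $\Phi(t,s)$. For $r\in\R$, $T>0$ and $x\ne0$, the usual It\^o and Gronwall estimates give, uniformly in $s$,
\begin{equation}\label{std}
\E\sup_{s\le t\le s+T}|X^{s,x}_t|^r\le C_{r,T}|x|^r,\qquad
\E\sup_{s\le t\le s+T}\|\Phi(t,s)^{\pm1}\|^r\le C_{r,T},
\end{equation}
and $\E\sup_{s\le t\le s+T}|X^{s,x}_t-X^{s,y}_t|^2\le C_T|x-y|^2$. A constant is called \emph{structural} if it depends only on $n,d,\kappa,\lo,\hi$. The letter $C$ without a subscript denotes a structural constant that may change from line to line.

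We first recall the dynamic programming properties of $\PP$.

\begin{proposition}\label{dpp}
{\rm(i)} For $P\in\PP$, the conditional law of $\vartheta_s$ given $\F_s$ belongs to $\PP$, $P$-a.s.

{\rm(ii)} Let $P,Q_1,Q_2,\ldots\in\PP$ and let $(\Omega_i)$ be an $\F_s$-measurable partition. The law that agrees with $P$ on $\F_s$ and gives $\vartheta_s$ the conditional law $Q_i$ on $\Omega_i$ belongs to $\PP$. So does a law obtained by repeating this operation at all integer times.

{\rm(iii)} Let $\xi=X^{r,x}_s$ with $x\neq0$, and let $\Theta(y)$ be a functional of $X^{s,y}$ with $\E|\Theta(\xi)|<\infty$. Suppose that $u(y)=\E\Theta(y)$ is finite and that the functions $y\mapsto E_P\Theta(y)$, $P\in\PP$, are equicontinuous at each $y\neq0$. Then $\E\Theta(\xi)=\E u(\xi)$.
\end{proposition}

\begin{proof}
Conditioning and concatenation preserve the martingale property and the constraint on $\langle B\rangle$; see \cite[Sections 1.2 and 6.1]{SV}. This gives (i) and (ii). In (iii), the inequality $\le$ follows from (i). For the other inequality, split $\R^n\setminus\{0\}$ into countably many Borel sets, on each of which one law is $\varepsilon$-optimal, and apply (ii).
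\end{proof}

For logarithms of linear solutions, the required equicontinuity follows from \eqref{std} and
\begin{equation}\label{equi}
\big|\log|My|-\log|Mz|\big|\le\frac{|My-Mz|}{|My|\wedge|Mz|}\le\|M\|\,\|M^{-1}\|\,\frac{|y-z|}{|y|\wedge|z|}.
\end{equation}

In the next three lemmas, $\ell$ is an arbitrary linear map from the $n\times n$ matrices into a Euclidean space. Write $[k]=\{1,\dots,k\}$. For matrices $M_1,\dots,M_k$ and $S=\{j_1<\dots<j_r\}\subset[k]$, put $M_S=M_{j_r}\cdots M_{j_1}$, with $M_\emptyset=I$.

\begin{lemma}\label{words}
There are an integer $K\ge1$ and a number $C_0\ge1$, depending only on $n$, such that for all $k\ge0$, all $\ell$, and all $n\times n$ matrices with $\|M_j\|\le1$,
\[
|\ell(M_k\cdots M_1)|\le C_0^k\max_{S\subset[k],\ |S|<K}|\ell(M_S)|.
\]
\end{lemma}

\begin{proof}
Let $(E_\alpha)_{\alpha\in\mathcal A}$ be the $n^2$ matrix units. For a word $w\in\mathcal A^k$ put $\pi(w)=E_{w_k}\cdots E_{w_1}$, and let $w|_S$ be the subword in the positions $S$. Let $\pi_k$ be the restriction of $\pi$ to $\mathcal A^k$. Let $\mathcal J_k$ be the linear span of the matrix-valued functions
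\[
w\mapsto c(w|_{[k]\setminus S})\,\pi(w|_S),\qquad S\subsetneq[k],\quad c\text{ real-valued}.
\]
We claim that $\pi_K\in\mathcal J_K$ for some $K\ge1$.

Suppose not. Then no coset $\pi_k+\mathcal J_k$ contains zero. Order the pairs $(w,\alpha)\in\mathcal A^k\times\mathcal A$ lexicographically. The leading pair of a nonzero function $F$ is the largest $(w,\alpha)$ for which the entry $F(w)_\alpha$ is nonzero. Choose $F_k\in\pi_k+\mathcal J_k$ whose leading pair $(w^k,\alpha_k)$ is as small as possible.

Higman's lemma \cite{H} states that in any infinite sequence of words over a finite alphabet, some word is a subsequence of a later one. Apply it along a subsequence on which $\alpha_k$ is constant. We obtain $k<l$ and $S\subsetneq[l]$ with $\alpha_k=\alpha_l$ and $w^l|_S=w^k$. Define
\[
H(w)=\mathbf 1\{w|_{[l]\setminus S}=w^l|_{[l]\setminus S}\}\,F_k(w|_S),\qquad w\in\mathcal A^l .
\]
Expanding $F_k$ shows that $H$ is a sum of generators of $\mathcal J_l$ indexed by subsets of $S$. Inserting fixed letters in fixed positions preserves the lexicographic order, so the leading pair of $H$ is $(w^l,\alpha_l)$. Subtracting a suitable multiple of $H$ from $F_l$ therefore lowers its leading pair. This contradiction proves the claim.

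Multiply the resulting expression for $\pi_K(w)$ by $\prod_j(M_j)_{w_j}$ and sum over $w$. We get
\[
M_K\cdots M_1=\sum_{S\subsetneq[K]}c_S\,M_S,
\]
where $c_S$ is a fixed real multilinear function of $(M_j)_{j\notin S}$. Choose $C_0\ge1$ so that $\sum_S|c_S|\le C_0$ whenever all $\|M_j\|\le1$. The lemma is trivial for $k<K$. For $k\ge K$, apply the identity to the $K$ rightmost factors and use induction on $k$.
\end{proof}

The next three lemmas concern the linear equation \eqref{lin} on an interval $0\le s\le t\le s+1$.

\begin{lemma}\label{hyper}
There is a structural constant $C_1\ge1$ such that, for all $\ell$,
\[
E^{\hi}|\ell(\Phi(t,s))|^4\le C_1\big(E^{\lo}|\ell(\Phi(t,s))|^2\big)^2 .
\]
\end{lemma}

\begin{proof}
Let $\Psi'=A\Psi$ with $\Psi(s)=I$. Put $\kappa_1=\kappa e^{2\kappa}$ and $M_i=\kappa_1^{-1}\Psi^{-1}D_i\Psi$, so that $\|M_i\|\le1$ on $[s,t]$. The matrix $Z_r=\Psi(r)^{-1}\Phi(r,s)$ solves $dZ=\kappa_1\sum_iM_iZ\,dB^i$. When $B=\sigma W$, Picard iteration gives the orthogonal expansion $\ell(\Phi(t,s))=\sum_{k\ge0}(\sigma\kappa_1)^kI_k$, where
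\[
I_k=\sum_{i_1,\dots,i_k}\int_{s<r_1<\dots<r_k<t}\ell\big(\Psi(t)M_{i_k}(r_k)\cdots M_{i_1}(r_1)\big)\,dW^{i_1}_{r_1}\cdots dW^{i_k}_{r_k}.
\]
By Lemma \ref{words}, the squared norm of the integrand is at most $C_0^{2k}$ times the sum of the corresponding squared norms for the subproducts of length $j<K$. Fix the $j$ retained times and indices. Summing over their positions, and integrating out the other $k-j$ times and indices, produces the factor $(d(t-s))^{k-j}/(k-j)!$. With $R^2=\sum_{j<K}\|I_j\|_2^2$, It\^o's isometry thus gives
\[
\|I_k\|_2^2\le C_0^{2k}\sum_{j\le k\wedge(K-1)}\frac{d^{k-j}}{(k-j)!}\|I_j\|_2^2\le\frac{(dC_0^2)^k}{((k-K)^+)!}\,R^2 .
\]
On the $k$-th Wiener chaos we have $\|I_k\|_4\le3^{k/2}\|I_k\|_2$ \cite[Chapter 5]{J}; the vector case follows from the scalar one by Minkowski's inequality. The factorial makes the resulting series converge, so
\[
\big(E^{\hi}|\ell(\Phi(t,s))|^4\big)^{1/4}\le\sum_k(\sqrt3\,\hi\kappa_1)^k\|I_k\|_2\le CR .
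\]
On the other hand, $E^{\lo}|\ell(\Phi(t,s))|^2=\sum_k(\lo\kappa_1)^{2k}\|I_k\|_2^2\ge(1\wedge\lo\kappa_1)^{2K}R^2$.
\end{proof}

Convexity transfers this estimate to every adapted volatility. Put $[\ell]=(E^{\lo}|\ell(\Phi(t,s))|^2)^{1/2}$.

\begin{lemma}\label{small}
There is a structural constant $a\in(0,1]$ such that, for all $P\in\PP$ and all $\ell$,
\[
E_P|\ell(\Phi(t,s))|^2\le C[\ell]^2,\qquad\text{and}\qquad
E_P|\ell(\Phi(t,s))|^{-a}\le C[\ell]^{-a}\ \text{ if }[\ell]>0 .
\]
\end{lemma}

\begin{proof}
For $r\in[s,t]$ and a matrix $M$, define
\[
q(M,r)=E^{\lo}|\ell(\Phi(t,r)M)|^2,\qquad h(M,r)=E^{\hi}|\ell(\Phi(t,r)M)|^4 .
\]
These are convex polynomials in $M$ with coefficients of class $C^1$ in $r$. They solve the backward Kolmogorov equations for the covariances $\lo^2I$ and $\hi^2I$, respectively. Under $P$, the process $Y_r=q(\Phi(r,s),r)$ therefore has drift
\[
\tfrac12\sum_{i,j}(v_r-\lo^2I)_{ij}\,\nabla^2q[D_i\Phi,D_j\Phi]\ge0 .
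\]
By \eqref{std}, $Y$ is a continuous submartingale. In the same way $h(\Phi(r,s),r)$ is a supermartingale, and its terminal value is $Y_t^2$. Lemma \ref{hyper}, applied on $[r,t]$ to $\ell(\,\cdot\,M)$, gives $h\le C_1q^2$. Hence, for every stopping time $\tau\in[s,t]$,
\begin{equation}\label{rh}
E_P[Y_t^2\mid\F_\tau]\le C_1Y_\tau^2 .
\end{equation}
Since $Y_s=[\ell]^2$ and $Y_t=|\ell(\Phi(t,s))|^2$, the first assertion follows.

Suppose $Y_s>0$. Let $\tau_j$ be the first time in $[s,t]$ at which $Y=2^{-j}Y_s$, with $\tau_j=\infty$ if there is none. On $\{\tau_j<\infty\}$, optional stopping, the Cauchy--Schwarz inequality and \eqref{rh} give
\[
Y_{\tau_j}\le E_P[Y_{\tau_{j+1}\wedge t}\mid\F_{\tau_j}]
\le\tfrac12Y_{\tau_j}+C_1^{1/2}Y_{\tau_j}\,P(\tau_{j+1}=\infty\mid\F_{\tau_j})^{1/2}.
\]
The last conditional probability is thus at least $1/(4C_1)$. Consequently
\[
P(Y_t\le2^{-j}Y_s)\le P(\tau_j<\infty)\le\big(1-1/(4C_1)\big)^j .
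\]
It remains to choose $a$ with $2^{a/2}(1-1/(4C_1))<1$ and sum over $j$.
\end{proof}

\begin{lemma}\label{osc}
Let $T\ge t$, $u(y)=\E\log|\Phi(T,t)y|$ and $x\ne0$. There is a number $b$, which may depend on $s,t,T,x$ but not on $P$, such that
\[
E_P\exp\big(a\,|u(\Phi(t,s)x)-b|\big)\le C\qquad\text{for all }P\in\PP .
\]
In particular, the bound does not depend on $T$.
\end{lemma}

\begin{proof}
Put $\xi=\Phi(t,s)x$ and $\Sigma=E^{\lo}[\xi\xi^\top]$. For an invertible matrix $M$, let
\[
N(M)=(E^{\lo}|M\xi|^2)^{1/2}=\|M\Sigma^{1/2}\|_{\rm HS}>0 .
\]
Let $\mathcal Q$ be the set of laws of $\Phi(T,t)$ under the members of $\PP$. Then $u(y)=\sup_{Q\in\mathcal Q}\int\log|My|\,Q(dM)$. We take
\[
b=\sup_{Q\in\mathcal Q}\int\log N(M)\,Q(dM),
\]
which is finite by \eqref{std}.

If $z$ is a unit eigenvector of $\Sigma$ with eigenvalue $\mu\geq0$, Lemma \ref{small} gives $E_P\langle z,\xi\rangle^2\le C\mu$. Therefore $\xi=\Sigma^{1/2}\eta$ $P$-a.s., for a random vector $\eta$ with $E_P|\eta|^2\le C$. It follows that $|M\xi|\le N(M)|\eta|$ for all $M$ simultaneously. Thus $u(\xi)\le b+\log|\eta|$ and $E_Pe^{a(u(\xi)-b)}\le C$.

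For the other direction, choose $Q\in\mathcal Q$ with $\int\log N\,dQ\ge b-1$. Jensen's inequality and the second part of Lemma \ref{small} yield
\[
E_Pe^{-a(u(\xi)-b)}\le e^a\int N(M)^aE_P|M\xi|^{-a}\,Q(dM)\le C.\qedhere
\]
\end{proof}

We return to the general equation \eqref{sde}. With $g=(g_1,\dots,g_d)$, its generator is
\[
LV=\partial_tV+\langle f,\nabla V\rangle+G\big(g^\top\nabla^2V\,g\big).
\]
The operator $L$ is subadditive, and $L(\chi V)=\chi'V+\chi LV$ for nonnegative $\chi=\chi(t)$. Our last lemma turns a discrete-time Lyapunov sequence into a smooth G-Lyapunov function.

\begin{lemma}\label{smooth}
Let $\beta\in\R$ and let $\psi:\R_+\to\R_+$ be nondecreasing. Suppose that $U_0,U_1,\ldots$ are continuous functions on $\R^n$, each of at most linear growth, such that
\[
U_k(x)\ge\psi(e^{\beta k}|x|),\qquad\E\,U_{k+1}(X^{k,x}_{k+1})\le U_k(x).
\]
Then there are $V\in C^\infty(\R^n\times\R_+)$ and $c>0$ with $LV\le0$ and $V(x,t)\ge\frac12\psi(ce^{\beta t}|x|)$.
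\end{lemma}

\begin{proof}
Put $\zeta(x)=1+|x|^2$ and $u_k(x,t)=\E\,U_k(X^{t,x}_k)$ for $t\le k$. By Proposition \ref{dpp}(i), $u_{k+1}\le u_k$ for $t\le k$.

\emph{Step 1. For $k\ge2$ and any $\varepsilon_k>0$, there is a smooth $V_k$ on $\R^n\times[0,k-1]$ with $LV_k\le0$ and $|V_k-u_k|\le\varepsilon_k\zeta$.}

Choose a bounded Lipschitz function $\phi$ for which $\sup|\phi-U_k|/\zeta$ is so small that $u^0(x,t)=\E\phi(X_k^{t,x})$ satisfies $|u^0-u_k|\le\varepsilon_k\zeta/2$. This is possible by \eqref{std}. For $0<\delta<1/2$, let $u^\delta(x,t)$ be the supremum of $E\phi(Y_k)$, where $Y_t=x$ and
\[
dY_s=f(Y_s+y_s,(s-r_s)^+)\,ds+g(Y_s+y_s,(s-r_s)^+)\,v_s^{1/2}\,dW_s,
\]
over progressive controls with $v_s\in\Gamma$, $|y_s|\le\delta$ and $0\le r_s\le\delta$. The function $u^\delta$ is continuous, is bounded by $\sup|\phi|$, and satisfies Bellman's principle \cite[Chapter 3]{Kr1}. By Gronwall's inequality, \eqref{std} and the local uniform continuity of $f$ and $g$, we have $u^\delta\to u^0$ locally uniformly as $\delta\to0$.

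Let $X$ solve \eqref{sde} from $(x,t)$, $t\le k-1$, with a constant covariance $v\in\Gamma$. For fixed $|y|\le\delta$ and $0\le r\le\delta$, the process $Y_s=X_{s-r}-y$ solves the controlled equation with the constant control $(v,y,r)$. For $0<h<1/2$, Bellman's principle gives
\[
E\,u^\delta(X_{t+h}-y,t+h+r)\le u^\delta(x-y,t+r).
\]
Let $V_k(x,t)$ be the average of $u^\delta(x-y,t+r)$ against a smooth probability density supported in $\{|y|<\delta,\ 0<r<\delta\}$. Then $V_k$ is smooth with bounded derivatives, and $EV_k(X_{t+h},t+h)\le V_k(x,t)$. Apply It\^o's formula, divide by $h$, let $h\to0$ and maximize over $v$. This gives $LV_k\le0$. As $\delta\to0$, the functions $V_k$ converge to $u^0$ boundedly and locally uniformly. So $|V_k-u^0|\le\varepsilon_k\zeta/2$ for small $\delta$.

\emph{Step 2. Gluing.} Choose $b>0$ with $L\zeta\le(b-1)\zeta$, so that $L(e^{-bt}\zeta)\le-e^{-bt}\zeta$. Let $\chi:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Choose the numbers $\varepsilon_k$ so that $(1+\sup\chi')(\varepsilon_{k+2}+\varepsilon_{k+3})\le e^{-b(k+1)}$ for all $k\ge0$. For $t\in[k,k+1]$, set
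\[
V=(1-\chi(t-k))V_{k+2}+\chi(t-k)V_{k+3}+e^{-bt}\zeta .
\]
This defines a smooth function on $\R^n\times\R_+$. Since $u_{k+3}\le u_{k+2}$, on $[k,k+1]$ we have $V\ge u_{k+3}$ and
\[
LV\le\chi'(t-k)(V_{k+3}-V_{k+2})-e^{-bt}\zeta\le0 .
\]
Finally, \eqref{std} with $r=-2$ gives a structural $c_1>0$ such that $P(|X^{t,x}_{k+3}|\ge c_1|x|)\ge1/2$ for $P\in\PP$. Hence $u_{k+3}(x,t)\ge\frac12\psi(ce^{\beta t}|x|)$ with $c=c_1e^{-3|\beta|}$.
\end{proof}

\section{Exact criteria for quasi sure exponential stability}

\begin{definition}
Equation \eqref{sde} is \emph{quasi surely exponentially stable with rate} $\gamma>0$ if, for every $x\in\R^n$,
\[
\limsup_{t\to\infty}\frac1t\log|X^x_t|\le-\gamma\quad\text{q.s.}
\]
\end{definition}

The sufficiency half of our criteria is the usual supermartingale argument; compare \cite{FF} and \cite[Corollary V.15]{PZLM}.

\begin{proposition}\label{direct}
Let $\beta\in\R$ and let $\psi:\R_+\to\R_+$ be nondecreasing and unbounded. If $V\in C^{2,1}(\R^n\times\R_+)$ satisfies
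\begin{equation}\label{gauge}
\psi(e^{\beta t}|x|)\le V(x,t),\qquad LV(x,t)\le0,
\end{equation}
then $\sup_te^{\beta t}|X^x_t|<\infty$ q.s. for every $x$.
\end{proposition}

\begin{proof}
By It\^o's formula and Fatou's lemma, $V(X_t^x,t)$ is a nonnegative supermartingale under each $P\in\PP$. The maximal inequality gives $\hat C(\sup_te^{\beta t}|X^x_t|>R)\le V(x,0)/\psi(R)$ for large $R$, and this tends to zero.
\end{proof}

If $V$ satisfies \eqref{FF}, then $e^{\lambda t}V$ satisfies \eqref{gauge} with $\psi(r)=r^p$ and $\beta=\lambda/p$. The same supermartingale then gives
\begin{equation}\label{forced}
\E|X^x_t|^p\le V(x,0)e^{-\lambda t}.
\end{equation}
A converse to \eqref{FF} must therefore derive moment decay from pathwise decay. For the linear equation \eqref{lin} and $x\ne0$, define
\[
m(t,x)=\E\log|X^x_t|,\qquad\lambda(x)=\limsup_{t\to\infty}\frac{m(t,x)}t,\qquad\lambda^*=\max_{1\le i\le n}\lambda(e_i),
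\]
where $(e_i)$ is the standard basis. By \eqref{std}, $|m(t,x)-m(s,x)|\le C$ when $|t-s|\le1$. So $\lambda(x)$ is finite and may be computed along the integers.

\begin{theorem}\label{th:moment}
There are structural constants $p_0\in(0,1]$ and $C_*$ such that, for equation \eqref{lin} and all $x\ne0$, $t\ge0$ and $0<p\le p_0$,
\begin{equation}\label{moment}
p\,m(t,x)\le\log\E|X^x_t|^p\le p\,m(t,x)+C_*p^2(t+1).
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is Jensen's inequality. For the upper bound, put $N=\lceil t\rceil$, $t_k=k\wedge t$ and $u_k(y)=\E\log|\Phi(t,t_k)y|$. Proposition \ref{dpp}(iii) gives
\begin{equation}\label{bellman}
u_k(y)=\E\,u_{k+1}(\Phi(t_{k+1},t_k)y).
\end{equation}
Let $b$ be the number given by Lemma \ref{osc} for this step. Under every $P\in\PP$, the mean of $u_{k+1}(\Phi(t_{k+1},t_k)y)$ is within $C$ of $b$. Hence $|u_k(y)-b|\le C$.

Set $\Delta_k=u_{k+1}(X^x_{t_{k+1}})-u_k(X^x_{t_k})$. By Proposition \ref{dpp}(i), \eqref{bellman} and Lemma \ref{osc}, for every $P\in\PP$,
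\begin{equation}\label{incr}
E_P[\Delta_k\mid\F_{t_k}]\le0,\qquad E_P[e^{a|\Delta_k|}\mid\F_{t_k}]\le C,\qquad\sum_{k<N}\Delta_k=\log|X^x_t|-m(t,x).
\end{equation}
Take $p_0=a/2$. From $e^z\le1+z+z^2e^{|z|}$ we obtain, for $p\le p_0$,
\[
E_P[e^{p\Delta_k}\mid\F_{t_k}]\le1+p^2E_P[\Delta_k^2e^{a|\Delta_k|/2}\mid\F_{t_k}]\le e^{C_*p^2}.
\]
Iterate this $N\le t+1$ times and take the supremum over $P$.
\end{proof}

\begin{theorem}\label{th:exponent}
For equation \eqref{lin} and every $x\ne0$,
\begin{equation}\label{exponent}
\limsup_{t\to\infty}\frac1t\log|X^x_t|\le\lambda(x)\quad\text{q.s.},
\end{equation}
and equality holds $P^*$-a.s. for some $P^*\in\PP$. Moreover, for $0<p\le p_0$,
\begin{equation}\label{arnold}
\lambda(x)\le\limsup_{t\to\infty}\frac1{pt}\log\E|X^x_t|^p\le\lambda(x)+C_*p .
\end{equation}
\end{theorem}

\begin{proof}
Formula \eqref{arnold} follows from \eqref{moment}. For $\varepsilon>0$, Markov's inequality gives
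\[
\hat C\big(\log|X^x_k|>m(k,x)+\varepsilon k\big)\le e^{-p\varepsilon k+C_*p^2(k+1)},
\]
which is summable in $k$ when $p$ is small. By \eqref{std}, the capacities $\hat C(\sup_{k\le t\le k+1}\|\Phi(t,k)\|>k)$ are also summable. The Borel--Cantelli lemma now yields \eqref{exponent}.

To construct $P^*$, choose integers $N_0=0$ and $N_j\ge4^j(N_{j-1}+1)$ with $m(N_j,x)/N_j\to\lambda(x)$. Let $\Delta^j_k$ be the increments in the preceding proof for the horizon $t=N_j$. We prescribe the law of $B$ successively on the intervals $[k,k+1]$. For $N_{j-1}\le k<N_j$, use a law that is $1/N_j$-optimal in \eqref{bellman}, for the horizon $N_j$, at $y=X^x_k$. By \eqref{equi}, this choice can be made constant on the sets of a countable Borel partition of $\R^n\setminus\{0\}$. Proposition \ref{dpp}(ii) gives $P^*\in\PP$ with
\[
-1/N_j\le E_{P^*}[\Delta^j_k\mid\F_k]\le0,\qquad N_{j-1}\le k<N_j .
\]
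The bounds \eqref{incr} hold under $P^*$ for every $k<N_j$. Thus the sum of the first $N_{j-1}$ increments $\Delta_k^j$ has $L^1$ norm at most $CN_{j-1}$. The sum of the others is a martingale term of $L^2$ norm at most $C\sqrt{N_j}$, plus a term in $[-1,0]$. Therefore
\begin{equation}\label{attain}
\frac1{N_j}E_{P^*}\big|\log|X^x_{N_j}|-m(N_j,x)\big|\le\frac{C(N_{j-1}+\sqrt{N_j}+1)}{N_j}\le C2^{-j}.
\end{equation}
The right side is summable, so $N_j^{-1}\log|X^x_{N_j}|\to\lambda(x)$, $P^*$-a.s.
\end{proof}

By linearity and Theorem \ref{th:exponent}, $\lambda^*$ is the least constant that bounds the exponents of all solutions quasi surely. We can now prove the main result.

\begin{theorem}\label{th:main}
Consider the linear equation \eqref{lin} under {\rm(H)}. For every $0<p\le p_0$ and every real $\lambda$ with $\lambda/p<-\lambda^*-C_*p$, there is $V\in C^\infty(\R^n\times\R_+)$ such that
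\[
|x|^p\le V(x,t),\qquad LV(x,t)\le-\lambda V(x,t).
\]
Consequently,
\begin{equation}\label{rate}
-\lambda^*=\sup\big\{\lambda/p:\ p>0,\ \lambda\in\R,\ \text{\eqref{FF} holds for some }V\in C^{2,1}(\R^n\times\R_+)\big\},
\end{equation}
and the following statements are equivalent.

{\rm(i)} The equation is quasi surely exponentially stable with some rate.

{\rm(ii)} For each $P\in\PP$ and each $i$, $P(\limsup_{t\to\infty}t^{-1}\log|X^{e_i}_t|<0)>0$.

{\rm(iii)} $\lambda^*<0$.

{\rm(iv)} Condition \eqref{FF} holds for some $p,\lambda>0$ and some $V\in C^\infty(\R^n\times\R_+)$.

{\rm(v)} For some $p>0$, $\E\|\Phi(t,0)\|^p$ tends to zero exponentially fast.
\end{theorem}

\begin{proof}
Since $p\le1$, we have $\|\Phi\|^p\le\sum_i|\Phi e_i|^p$. So \eqref{arnold} gives
\begin{equation}\label{summable}
\sum_{j\ge0}e^{\lambda j}\,\E\|\Phi(j,0)\|^p<\infty .
\end{equation}
For $j\ge k$, we have $\|\Phi(j,0)\|\ge\|\Phi(j,k)\|\,\|\Phi(k,0)^{-1}\|^{-1}$. By Proposition \ref{dpp}(ii), any admissible law of the increments after time $k$ can be realized independently of $\F_k$. Hence $\E\|\Phi(j,k)\|^p\le c_k\E\|\Phi(j,0)\|^p$, with $c_k<\infty$ independent of $j$. It follows that
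\[
U_k(x)=\sum_{j\ge k}e^{\lambda j}\,\E|\Phi(j,k)x|^p
\]
is finite and globally $p$-H\"older continuous, and $U_k(x)\ge e^{\lambda k}|x|^p$. Subadditivity of $\E$ and Proposition \ref{dpp}(iii) give $\E\,U_{k+1}(X^{k,x}_{k+1})\le U_k(x)$.

Apply Lemma \ref{smooth} with $\psi(r)=r^p$ and $\beta=\lambda/p$. It gives a smooth $\tilde V\ge\frac12c^pe^{\lambda t}|x|^p$ with $L\tilde V\le0$. Then $V=2c^{-p}e^{-\lambda t}\tilde V$ satisfies \eqref{FF}.

Letting $p\to0$ shows that the supremum in \eqref{rate} is at least $-\lambda^*$. It is at most $-\lambda^*$ by \eqref{forced} and Jensen's inequality.

Clearly (i) implies (ii). Applying (ii) to the measures $P^*$ of Theorem \ref{th:exponent} gives (iii), and \eqref{exponent} shows that (iii) implies (i). Finally, (iii) implies (iv) by the construction above, (iv) implies (v) by \eqref{forced}, and (v) implies (iii) by Jensen's inequality.
\end{proof}

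For nonlinear equations, \eqref{FF} can fail because of long excursions far from the origin (Example \ref{ex:tanh}). The next theorem shows that the relaxed condition \eqref{gauge} is exact in the smooth autonomous case.

Its proof uses Ruelle's stable manifold theorem \cite[Theorem 5.1]{R} in the following form. Let $\vartheta$ preserve a probability measure, and let $F_\omega$ be a random $C^{1,\theta'}$ map of $\R^n$ fixing $0$, where $\theta'>0$. Assume that the positive parts of the logarithms of $\|F_\omega'(0)^{-1}\|$ and of the $C^{1,\theta'}$ norm of $F_\omega$ on the unit ball are integrable. Put $F^j_\omega=F_{\vartheta^{j-1}\omega}\circ\dots\circ F_\omega$. Suppose that $\nu<0$ is almost surely not a Lyapunov exponent of $(F_\omega^j)'(0)$. Then there are measurable functions $r_2>r_1>0$ such that, almost surely,
\[
\mathcal W(\omega)=\{y:\ |y|\le r_1(\omega),\ |F^j_\omega(y)|\le r_2(\omega)e^{\nu j}\text{ for all }j\ge0\}
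\]
is a $C^1$ submanifold whose dimension is the number of exponents below $\nu$, counted with multiplicity.

\begin{theorem}\label{th:nonlinear}
Assume {\rm(H)}. Let $f,g_i$ be independent of $t$, with first derivatives that are bounded and $\theta$-H\"older on $\R^n$ for some $\theta\in(0,1]$. Let $\Phi$ and $\lambda^*$ belong to the linear equation with $A=f'(0)$ and $D_i=g_i'(0)$. For $\gamma>0$, the following statements are equivalent.

{\rm(i)} Equation \eqref{sde} is quasi surely exponentially stable with rate $\gamma$.

{\rm(ii)} $\lambda^*\le-\gamma$, and $\inf_{k\in\mathbb N}|X^x_k|=0$ q.s. for every $x$.

{\rm(iii)} For each $\beta\in(0,\gamma)$, condition \eqref{gauge} holds for some $V\in C^\infty(\R^n\times\R_+)$ and some nondecreasing unbounded $\psi:\R_+\to\R_+$.
\end{theorem}

\begin{proof}
Proposition \ref{direct} shows that (iii) implies (i).

\emph{(i) implies (ii).} Only the bound on $\lambda^*$ needs proof. Suppose that $\lambda^*>-\gamma$. We first find a stationary law by the usual averaging argument for subadditive sequences; compare \cite{S}. Take $P^*$ and $N_j$ from the proof of Theorem \ref{th:exponent}, for a basis vector with $\lambda(e_i)=\lambda^*$. Write $\vartheta=\vartheta_1$ and $\phi_l=\log\|\Phi(l,0)\|$, and let
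\[
P_j=\frac1{N_j}\sum_{k<N_j}P^*\circ\vartheta^{-k}\in\PP .
\]
Any limit point $\bar P\in\PP$ of $(P_j)$ is $\vartheta$-invariant. Split $[0,N_j]$ into blocks of length $l$ and average over the $l$ possible offsets. Submultiplicativity of the norm and \eqref{std} give
\[
E_{P^*}\phi_{N_j}\le\frac{N_j}{l}E_{P_j}\phi_l+c_l,
\]
with $c_l$ independent of $j$. Since $\phi_l\in L^1_G$, \eqref{attain} implies $E_{\bar P}\phi_l\ge l\lambda^*$ for all $l$. By Kingman's theorem, the top exponent $\Lambda=\lim_l\phi_l/l$ satisfies $E_{\bar P}\Lambda\ge\lambda^*$. Choose $\nu\in(-\gamma,\lambda^*\wedge0)$ that is not an atom of the law of any Lyapunov exponent of $\Phi$ under $\bar P$. Then $\bar P(\Lambda>\nu)>0$.

Under $\bar P$, the solutions of \eqref{sde} form a flow of $C^{1,\theta'}$ diffeomorphisms for $0<\theta'<\theta$, and the $C^{1,\theta'}$ norm of the time-one map $F_\omega$ on the unit ball has finite moments \cite[Section 4.6]{Ku}. We have $F^k_\omega(x)=X^x_k$ and $F_\omega'(0)=\Phi(1,0)$, so Ruelle's theorem applies.

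By (i) and Fubini's theorem, for $\bar P$-a.e. $\omega$ and Lebesgue-a.e. $x$ there is $c<\infty$ with $|F_\omega^k(x)|\le ce^{\nu k}$ for all $k$. By Poincar\'e recurrence, $ce^{\nu k}\le r_1(\vartheta^k\omega)$ for some $k$, and then $F^k_\omega(x)\in\mathcal W(\vartheta^k\omega)$. Hence $\bigcup_k(F^k_\omega)^{-1}\mathcal W(\vartheta^k\omega)$ has full Lebesgue measure. But on the invariant event $\{\Lambda>\nu\}$, this set is a countable union of manifolds of dimension less than $n$. This is a contradiction.

\emph{(ii) implies (iii).} Fix $0<\beta<\beta_1<\beta_2<\gamma$. We first prove that, for every $r>0$,
\begin{equation}\label{tight}
\lim_{R\to\infty}\ \sup_{|x|\le r}\hat C\Big(\sup_{k\in\mathbb N}e^{\beta_1k}|X^x_k|>R\Big)=0 .
\end{equation}
By \eqref{summable} with $\lambda=p\beta_2$ and $p$ small, there is an integer $T\geq1$ with $\E\|\Phi(T,0)\|^p<e^{-p\beta_2T}$. Gronwall's inequality gives $\E|X^x_T-\Phi(T,0)x|^2=O(|x|^{2+2\theta})$. So there is $\rho\in(0,1)$ such that
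\[
\E|X^x_T|^p\le e^{-p\beta_2T}|x|^p\qquad\text{for }|x|\le\rho .
\]
Let $|x|\le\delta<\rho$. Put $Z_j=e^{p\beta_2Tj}|X^x_{jT}|^p$ and $\tau=\inf\{j:Z_j>\rho^p\}$. Under each $P\in\PP$, the process $Z_{j\wedge\tau}$ is a nonnegative supermartingale, so $P(\tau<\infty)\le(\delta/\rho)^p$. Conditioning at the multiples of $T$ and using \eqref{std}, we also get
\[
E_P\Big[\mathbf 1_{\{\tau=\infty\}}\sup_ke^{2\beta_1k}|X^x_k|^2\Big]
\le\sum_ke^{2\beta_1k}E_P\big[\mathbf 1_{\{\tau>\lfloor k/T\rfloor\}}|X^x_k|^2\big]\le c',
\]
where $c'<\infty$ is independent of $x$, $\delta$ and $P$. For $|x|\le\delta$, the capacity in \eqref{tight} is thus at most $(\delta/\rho)^p+c'/R^2$.

The functions $(x,P)\mapsto E_P[1\wedge\min_{k\le N}|X^x_k|]$ are continuous on the compact set $\{|x|\le r\}\times\PP$. By (ii) they decrease to zero as $N\to\infty$. Dini's theorem gives $N$ with $\hat C(\min_{k\le N}|X^x_k|>\delta)\le\delta$ for all $|x|\le r$. Condition at the first $k\le N$ with $|X^x_k|\le\delta$, and use \eqref{std} before that time. The upper limit in \eqref{tight} is then at most $\delta+(\delta/\rho)^p$. Letting $\delta\to0$ proves \eqref{tight}.

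Now put $S^x_k=\sup_{j\ge k}e^{\beta j}|X^{k,x}_j|$, the supremum being over integers. By \eqref{tight} and autonomy, we can choose $R_i\ge2^i$ so that $\E[1\wedge(S^x_k/R_i)]\le2^{-i}$ whenever $k\le i$ and $|x|\le i$. Define
\[
U_k(x)=\sum_{i\ge1}\E\big[1\wedge(S^x_k/R_i)\big],\qquad\psi(r)=\sum_{i\ge1}1\wedge(r/R_i).
\]
The function $\psi$ is finite, nondecreasing and unbounded, and $\psi(e^{\beta k}|x|)\le U_k(x)\le k+|x|+1$.

Since $\beta<\beta_1$, \eqref{tight} shows that $\sup_{j>N}e^{\beta j}|X^{k,x}_j|\to0$ in capacity as $N\to\infty$, locally uniformly in $x$. Hence the functions $x\mapsto E_P[1\wedge(S^x_k/R_i)]$, $P\in\PP$, are equicontinuous. The series for $U_k$ converges locally uniformly, so $U_k$ is continuous. Applying Proposition \ref{dpp}(iii) to each term gives $\E\,U_{k+1}(X^{k,x}_{k+1})\le U_k(x)$. Lemma \ref{smooth} now yields (iii), with $\frac12\psi(c\,\cdot)$ in place of $\psi$.
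\end{proof}

We close with four examples. In the first three, $d=1$ and $\Gamma=[\lo^2,\hi^2]$.

\begin{example}[Ambiguity and nonuniform stability]
On $\mathbb C=\R^2$, with real constants $\alpha,b$ and a drift of Perron's type, consider
\[
dX_t=\big(\sin\log(1+t)+\cos\log(1+t)-\alpha\big)X_t\,dt+be^{{\rm i}t}X_t\,dB_t .
\]
It\^o's formula gives
\[
m(t,x)=\log|x|+(1+t)\sin\log(1+t)-\alpha t+\int_0^tG(-b^2\cos2s)\,ds .
\]
Thus $\lambda^*=1-\alpha+\nu$, where $\nu=b^2(\hi^2-\lo^2)/(2\pi)$. By Theorem \ref{th:main}, \eqref{FF} is solvable with $\lambda>0$ exactly when $\alpha>1+\nu$, although every constant volatility gives the exponent $1-\alpha$.

If $1+\nu<\alpha<\sqrt2+\nu$, the drift coefficient exceeds $-\nu$ by a fixed positive amount on arbitrarily long intervals. By Jensen's inequality, $\sup_{s\le t}\E\|\Phi(t,s)\|^p=\infty$ for all $p>0$. The equation is then stable, but no function with $c_1|x|^p\le V\le c_2|x|^p$, as required in \cite{LLL}, can satisfy $LV\le0$ for $x\neq0$. So such an upper bound on $V$ cannot be added to Theorem \ref{th:main}.
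\end{example}

\begin{example}[The loss in $p$ and the bound on the coefficients]
For $dX=X\,dB$ we have $\lambda^*=-\lo^2/2$ and $E^{\lo}|X^x_t|^p=|x|^pe^{p(p-1)\lo^2t/2}$. By \eqref{forced}, condition \eqref{FF} requires $\lambda/p\le-\lambda^*-p\lo^2/2$. The loss $C_*p$ in Theorem \ref{th:main} therefore has the optimal order.

Next consider $dX=(\frac12\lo^2\sqrt t-1)X\,dt+t^{1/4}X\,dB$. Here
\[
\log|X^x_t|\le\log|x|-t+\int_0^ts^{1/4}dB_s=-t+o(t)\quad\text{q.s.},
\]
whereas $E^{\lo}|X^x_t|^p=|x|^p\exp(-pt+\frac13p^2\lo^2t^{3/2})$. Thus \eqref{FF} has no solution, and boundedness of the coefficients cannot be dropped.
\end{example}

\begin{example}[A nonlinear equation]\label{ex:tanh}
Let $dX=\tanh(X)\,dB$. Under each $P\in\PP$, $|X|$ is a nonnegative martingale. It converges and has finite total quadratic variation, so its limit is $0$. The linearization has $\lambda^*=-\lo^2/2$. By Theorem \ref{th:nonlinear}, the exact rate is $\lo^2/2$, and \eqref{gauge} is solvable for every $\beta\in(0,\lo^2/2)$. However, for $x=2$ a time change gives
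\[
\E|X^x_t|^p\ge\operatorname{Prob}\Big(\min_{s\le\hi^2t}W_s\ge-1\Big)\ge ct^{-1/2},\qquad t\ge1,
\]
with $c>0$. By \eqref{forced}, condition \eqref{FF} fails for all $p,\lambda>0$.
\end{example}

\begin{example}[Failure for general matrix products]\label{ex:discrete}
Let $H=\operatorname{diag}(2,1/2)$ and let $J$ be the rotation by $\pi/2$, so that $H^kJH^k=J$. Form a product of independent matrices in consecutive blocks $j=1,2,\ldots$. Block $j$ consists of $3^j$ factors $H$, one random factor, and $3^j$ further factors $H$. The random factor is $I$ with probability $2^{-j}$ and $J$ otherwise.

Almost surely, all but finitely many blocks multiply to $J$. The upper exponent of the norm is then $\frac12\log2$, and it is reached at the midpoints of the blocks. With probability at least a constant times $2^{-j}$, block $j$ is the first to contain $I$. In that case the norm at its end, at time $3^{j+1}+O(j)$, equals $2^{2\cdot3^j}$. So the $p$-th moment has upper exponent at least $\frac23p\log2$. After each factor is multiplied by $2^{-3/5}$, the product decays exponentially almost surely while all its positive moments are unbounded. Theorem \ref{th:main} rules out this behavior for equation \eqref{lin}.
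\end{example}

\section{Conclusion}

For linear equations with bounded continuous deterministic coefficients driven by a nondegenerate G-Brownian motion, the G-Lyapunov condition of Fei and Fei is necessary as well as sufficient for quasi sure exponential stability, and it determines the exact rate. Pathwise stability under each admissible law already implies exponential decay of a small moment, uniformly over all these laws. For autonomous nonlinear equations with bounded H\"older derivatives, the relaxed condition \eqref{gauge} is exact, and the rate of a stable equation is that of its linearization.

The use of Higman's lemma leaves the constants $p_0$ and $C_*$ non-explicit. We have not proved a converse for equations with a $d\langle B\rangle$ term, for $\lo=0$, or for general time-varying nonlinear coefficients.

\renewcommand{\refname}{References}
\begin{thebibliography}{99}

\bibitem{A} L. Arnold, A formula connecting sample and moment stability of linear stochastic systems, \emph{SIAM J. Appl. Math.} 44 (1984), 793--802.

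\bibitem{Co} D. E. Cohen, On the laws of a metabelian variety, \emph{J. Algebra} 5 (1967), 267--273.

\bibitem{C} N. D. Cong, Lyapunov spectrum of nonautonomous linear stochastic differential equations, \emph{Stoch. Dyn.} 1 (2001), 127--157.

\bibitem{DHP} L. Denis, M. Hu and S. Peng, Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths, \emph{Potential Anal.} 34 (2011), 139--161.

\bibitem{DNS} Y. Dolinsky, M. Nutz and H. M. Soner, Weak approximation of G-expectations, \emph{Stochastic Process. Appl.} 122 (2012), 664--675.

\bibitem{FF} W. Fei and C. Fei, On exponential stability for stochastic differential equations disturbed by G-Brownian motion, arXiv:1311.7311.

\bibitem{G} F. Gao, Pathwise properties and homeomorphic flows for stochastic differential equations driven by G-Brownian motion, \emph{Stochastic Process. Appl.} 119 (2009), 3356--3382.

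\bibitem{GK} A. Gorodetski and V. Kleptsyn, Non-stationary version of Furstenberg theorem on random matrix products, arXiv:2210.03805.

\bibitem{H} G. Higman, Ordering by divisibility in abstract algebras, \emph{Proc. London Math. Soc.} (3) 2 (1952), 326--336.

\bibitem{HS} C. J. Hillar and S. Sullivant, Finite Gr\"obner bases in infinite dimensional polynomial rings and applications, \emph{Adv. Math.} 229 (2012), 1--25.

\bibitem{J} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.

\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{Kh} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.

\bibitem{KS} F. Kozin and S. Sugimoto, Relations between sample and moment stability for linear stochastic differential equations, in \emph{Proceedings of the Conference on Stochastic Differential Equations and Applications}, Academic Press, 1977.

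\bibitem{Kr1} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{Kr2} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, \emph{Probab. Theory Related Fields} 117 (2000), 1--16.

\bibitem{Ku} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

\bibitem{LLL} X. Li, X. Lin and Y. Lin, Lyapunov-type conditions and stochastic differential equations driven by G-Brownian motion, \emph{J. Math. Anal. Appl.} 439 (2016), 235--255; arXiv:1412.6169.

\bibitem{P} S. Peng, \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}, Springer, 2019.

\bibitem{PZLM} X. Peng, S. Zhou, W. Lin and X. Mao, Invariance principles for G-Brownian-motion-driven stochastic differential equations and their applications to G-stochastic control, \emph{SIAM J. Control Optim.} (2024); numbering as in arXiv:2309.08366.

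\bibitem{R} D. Ruelle, Ergodic theory of differentiable dynamical systems, \emph{Publ. Math. IH\'ES} 50 (1979), 27--58.

\bibitem{S} S. J. Schreiber, On growth rates of subadditive functions for semiflows, \emph{J. Differential Equations} 148 (1998), 334--350.

\bibitem{SV} D. W. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.

\end{thebibliography}

\end{document}
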